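# How far nonlinear preconditioning can flatten a Hessian metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a sampler in coordinates $y=g(x)$ amounts to using the metric $J_g^TJ_g$, where $J_g$ is the Jacobian of $g$. Hird and Livingstone showed that linear maps can fail to reduce the condition number $\kappa$ of a smooth, strongly convex potential. They suggested choosing a nonlinear $g$ whose metric matches that of a Riemannian sampler. We determine how close the match can be when the latter metric is the Hessian. In every dimension $d\ge2$, the best achievable condition number of the Hessian relative to $J_g^TJ_g$ has worst-case value exactly $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. An explicit map attains this value, and logistic regressions with offsets come arbitrarily close to requiring it. For $d\ge3$ a position-dependent step-size does not improve it. As a consequence, for $d\ge3$ and a preconditioner fixed before the data are seen, the optimal worst-case warm-start mixing time of random walk Metropolis in the large-sample limit has order $d\sqrt\kappa$, against $d\kappa$ for linear preconditioners.

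## 1 Introduction

The speed of a Markov chain Monte Carlo (MCMC) algorithm depends on the coordinates in which it is run. Suppose that the target has density proportional to $e^{-U}$ on $\mathbb R^d$, with $m\mathbf I_d\preceq\nabla^2U\preceq M\mathbf I_d$. Standard mixing time bounds then grow with the condition number $\kappa=M/m$. Preconditioning is a change of coordinates intended to remove this cost.

Hird and Livingstone (2023) analysed linear changes of coordinates. They gave guarantees for Hessians with additive or multiplicative structure, and a potential whose condition number no linear map can reduce. The obstacle is that the Hessian varies with position. The Riemannian samplers of Girolami and Calderhead (2011) deal with this through a position-dependent metric. For a generalised linear model with canonical link and Gaussian prior, that metric is $\nabla^2U$.

In their Section 5.2.2, Hird and Livingstone suggest obtaining the same benefit from a nonlinear change of coordinates whose induced metric matches the Riemannian one. Curvature is a classical obstruction to an exact match. For preconditioning, however, a match up to a moderate factor would be almost as useful. In this paper we find the best factor that can be guaranteed.

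### 1.1 Notation

Throughout, $M>m>0$ and $\kappa=M/m$. We write $\mathcal U(m,M)$ for the set of $U\in C^2(\mathbb R^d)$ with $m\mathbf I_d\preceq\nabla^2U(x)\preceq M\mathbf I_d$ for all $x$, and we set
$$\varphi(\kappa):=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\in\Big[\frac{\sqrt\kappa}4,\sqrt\kappa\Big].$$

The Euclidean and operator norms are both written $\|\cdot\|$, and $e_1,\dots,e_d$ is the standard basis. The volume of a set $S$ is $|S|$, and $\operatorname{avg}_Sf:=|S|^{-1}\int_Sf$. Boxes have sides parallel to the axes. A *dyadic cube* is a closed dyadic subcube of $[0,1]^d$.

For a positive definite matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, where $d\ge2$, put
$$\kappa(A):=\frac{\lambda_1}{\lambda_d},\qquad r(A):=\Big(\prod_{i<d}\frac{\lambda_i}{\lambda_d}\Big)^{1/(d-1)}.$$
Then $r(A)\le\kappa(A)\le r(A)^{d-1}$.

A *preconditioner* is a $C^1$ diffeomorphism $g$ of $\mathbb R^d$, with Jacobian $J_g$. We define
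$$H_g(x):=J_g(x)^{-T}\nabla^2U(x)J_g(x)^{-1},$$
$$\kappa_g(U):=\frac{\sup_x\lambda_1(H_g(x))}{\inf_x\lambda_d(H_g(x))},\qquad r_g(U):=\sup_xr(H_g(x))\le\kappa_g(U).$$
Section 2.1 interprets these quantities.

### 1.2 Main contributions

We summarise the results here and state them formally in Section 3. The first is a short calculation, which sets the benchmark.

**Result 1.** *For every $U\in\mathcal U(m,M)$, the map $g_*(x)=\nabla U(x)+\sqrt{mM}\,x$ has $\kappa_{g_*}(U)\le\varphi(\kappa)$.*

This is Proposition 1. It applies in particular to the potential of Hird and Livingstone that no linear map improves. The map uses a single gradient, so one might expect a map built from complete knowledge of $U$ to do much better. Our main theorem shows that in the worst case it does no better at all.

**Result 2.** *For $d\ge3$ there is a smooth $U\in\mathcal U(m,M)$ such that every preconditioner has $\kappa_g(U)\ge r_g(U)\ge\varphi(\kappa)$.*

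This is Theorem 3. No restriction is placed on the form or the cost of $g$. A similar obstruction occurs in a standard statistical model.

**Result 3.** *For $d\ge2$ there are Bayesian logistic regressions, with offsets and a Gaussian prior, whose condition number is at most $\kappa$ and for which $\inf_g\kappa_g$ is arbitrarily close to $\varphi(\kappa)$.*

This is Theorem 4. Together with Result 1 it gives
$$\sup_{U\in\mathcal U(m,M)}\ \inf_g\ \kappa_g(U)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\qquad\text{for every }d\ge2.\tag{1}$$
The last result converts these geometric bounds into mixing times.

**Result 4.** *Let $d\ge3$, and consider targets proportional to $\exp\{-n(U(x)-b^Tx)\}$ with $U\in\mathcal U(m,M)$. Let the preconditioner depend on $U$ only, and let the step-size depend on everything. As $n\to\infty$, the best achievable warm-start mixing time of random walk Metropolis, in the worst case over $U$ and $b$, has order $d\sqrt\kappa$. With linear preconditioners it has order $d\kappa$.*

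This is Theorem 6.

## 2 Preconditioning as a change of metric

### 2.1 Condition numbers for a nonlinear preconditioner

A Langevin diffusion run in the coordinates $y=g(x)$ is, in the original coordinates, a Riemannian Langevin diffusion with metric $J_g^TJ_g$ (see Hird and Livingstone, 2023, Section 5.2.2). The number $\kappa_g(U)$ is the least $K$ for which some constant $c>0$ gives
$$c\,J_g^TJ_g\preceq\nabla^2U\preceq cK\,J_g^TJ_g\quad\text{everywhere}.$$
It equals one precisely when the two metrics agree up to a constant. For linear $g$ it is the preconditioned condition number $\tilde\kappa$ of Hird and Livingstone.

The smaller number $r_g(U)$ depends only on the shape of $H_g(x)$ at each point. It is unchanged if the metric is multiplied by a positive function of $x$, which is the effect of a position-dependent step-size.

For nonlinear $g$, neither number is the condition number of the pushforward distribution. That quantity involves higher derivatives of $g$, and for one fixed target an exact transport map makes it equal to one. The matrix $H_g(x)$ is instead the limiting precision matrix, in the new coordinates, of a posterior that concentrates at $x$. Section 3.5 makes this precise.

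Both numbers are unchanged when $U$ or $g$ is multiplied by a positive constant, or when a constant vector is added to $g$. If $L$ is invertible and $\tilde U(y)=U(L^{-1}y)$, the chain rule gives
$$\kappa_g(\tilde U)=\kappa_{g\circ L}(U),\qquad r_g(\tilde U)=r_{g\circ L}(U).\tag{2}$$

### 2.2 Flattening in statistics and geometry

Making the Fisher information constant by reparametrisation is the multivariate form of variance stabilisation. Holland (1973) showed that it is not always possible. Betancourt (2019) describes the correspondence between reparametrisations and metrics for MCMC. Frank, Leike and Enßlin (2021) construct approximately flattening coordinates around an expansion point, and Makinen et al. (2026) learn such coordinates numerically. Recent guarantees for learned preconditioners concern linear maps (Hird, Maire and Negrea, 2026; Hofgard and Lindsey, 2026).

In geometry, Kloeckner (2014) bounds the distortion of maps between manifolds from below under curvature assumptions. We know of no earlier sharp bound for Hessian metrics in terms of $\kappa$.

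Our proofs use several established ideas. These are the length–volume method and compactness theory for quasiconformal maps (Väisälä, 1971), multi-scale layering from the theory of composites (Milton, 2002), and the comparison of length with volume in periodic metrics (see Burago and Ivanov, 1995). Our contribution is to construct convex potentials for which these comparisons lose nothing.

### 2.3 Preconditioning in optimisation

Up to scaling, $g_*$ is the inverse of the proximal map of $U$ with parameter $1/\sqrt{mM}$. It is thus an instance of the parametrisation of Minty (1962). Giselsson and Boyd (2017) show that the corresponding reflected proximal map contracts at rate $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since $\varphi(\kappa)=1/(1-\rho^2)$, Proposition 1 is a differential form of that estimate.

Their tightness examples are quadratic and concern one family of splitting algorithms. A quadratic potential is flattened exactly by a linear map, so lower bounds against all changes of coordinates need different examples.

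## 3 Nonlinear preconditioning

### 3.1 An explicit preconditioner

**Proposition 1.** *Let $U\in\mathcal U(m,M)$. Then $g_*(x)=\nabla U(x)+\sqrt{mM}\,x$ is a preconditioner and $\kappa_{g_*}(U)\le\varphi(\kappa)$.*

The proof is in Appendix A.1. The identity map gives $H_g=\nabla^2U$, and the map $g=\nabla U$ gives $H_g=(\nabla^2U)^{-1}$. Neither changes the condition number, but their weighted sum does. For an exponential family with log-partition function $U$, this sum combines the natural and mean parameters.

### 3.2 Additive and multiplicative Hessians

Proposition 1 can be applied after any linear preconditioner.

**Corollary 2.** *Suppose that $c\,\mathbf I_d\preceq L^{-T}\nabla^2U(x)L^{-1}\preceq C\,\mathbf I_d$ for all $x$, where $C>c>0$. Then $g(x)=L^{-T}\nabla U(x)+\sqrt{cC}\,Lx$ has $\kappa_g(U)\le\varphi(C/c)$. In particular:*

1. *If $\nabla^2U=A+B(x)$ with $A\succ0$ and $\|A^{-1/2}B(x)A^{-1/2}\|\le\epsilon<1$, then $L=A^{1/2}$ gives*
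$$\kappa_g(U)\le\tfrac12\big(1+(1-\epsilon^2)^{-1/2}\big)=1+\epsilon^2/4+O(\epsilon^4).$$
2. *If $\nabla^2U=Z^T\Lambda(x)Z$, where $Z$ has full column rank and $c\,\mathbf I\preceq\Lambda(x)\preceq C\,\mathbf I$, then $L=(Z^TZ)^{1/2}$ gives $\kappa_g(U)\le\varphi(C/c)$.*

The linear maps alone guarantee $(1+\epsilon)/(1-\epsilon)$ and $C/c$ respectively. By Theorem 4 below, neither bound in the corollary can be improved when $d\ge2$.

### 3.3 A potential that cannot be flattened further

**Theorem 3.** *Let $d\ge3$. There is a $C^\infty$ potential $U\in\mathcal U(m,M)$ such that $r_g(U)\ge\varphi(\kappa)$ for every preconditioner $g$. For this potential $g_*$ is an exact minimiser of both $r_g(U)$ and $\kappa_g(U)$.*

The proof is in Appendix A.3, and the idea is as follows. Scale so that $mM=1$ and start from $\|x\|^2/2$. Inside a thin tube parallel to $e_i$, let $\partial_i^2U$ alternate rapidly between $m$ and $M$ with mean one. Because the mean is unchanged, the oscillation can be confined to the tube with almost no effect on the other second derivatives.

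Length in the Hessian metric depends on the mean of $(\partial_i^2U)^{1/2}$, which has dropped to $\varphi(\kappa)^{-1/2}$. So the tube has become shorter and has kept its width. When $d\ge3$, tubes in all coordinate directions can be interwoven. A map with $r_g<\varphi(\kappa)$ would then shorten every direction relative to volume, contradicting Hadamard's inequality.

**Remark.** The restriction $d\ge3$ is needed. For $d=2$ and smooth $U\in\mathcal U(m,M)$, global isothermal coordinates give $r_g(U)=1$ (Ahlfors and Bers, 1960). Likewise (1) fails for $d=1$, where $g'=\sqrt{U''}$ gives $\kappa_g(U)=1$.

### 3.4 Logistic regression

A logistic regression with covariates $z_l$, offsets $o_l$, responses $y_l\in\{0,1\}$ and an isotropic Gaussian prior has potential
$$\frac\tau2\|x\|^2+\sum_l\Big\{\log\big(1+e^{z_l^Tx+o_l}\big)-y_l(z_l^Tx+o_l)\Big\}.\tag{3}$$
Its Hessian does not depend on the responses.

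**Theorem 4.** *For each $\delta\in(0,1)$ there is an $\eta\in(0,1)$, depending only on $\kappa$ and $\delta$, such that the following holds. In every dimension $d\ge2$ there is a $U\in\mathcal U(m,M)$ for which:*

1. *$\nabla^2U=Z^T\Lambda(x)Z$, where $Z^TZ=\mathbf I_d$ and $\Lambda(x)$ is diagonal with entries in $[m,M]$;*
2. *a positive multiple of $U$ has the form (3), with finitely many observations;*
3. *every preconditioner satisfies*
$$\kappa_g(U)\ge(1-\delta)\varphi(\kappa),\qquad r_g(U)\ge(1-\delta)\,\eta^{2/(d-1)}\varphi(\kappa).$$

The proof is in Appendix A.4. The factor $\eta^{2/(d-1)}$ tends to one as $d$ grows, so in high dimensions logistic regression is nearly extremal for $r_g$ as well.

A term of the form $\ell(z^Tx)$ cannot be confined to a tube, so the construction differs from the previous one. We superpose many oscillating terms with slightly different directions $z$. As in a moiré pattern, they are in phase near a grid of hyperplanes and cancel in most other places.

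### 3.5 Consequences for random walk Metropolis

For $U\in\mathcal U(m,M)$, $b\in\mathbb R^d$ and $n\ge1$, let $\Pi_{n,b}$ have density proportional to $\exp\{-n(U(x)-b^Tx)\}$. Its mode $x_b$ solves $\nabla U(x_b)=b$. Posteriors of this form arise in a canonical-link model when the design is replicated $n$ times and the prior precision is scaled with it. The responses enter only through $b$. A preconditioner that depends only on $U$ is therefore chosen before the responses are seen, as the QR decomposition is.

For a distribution $\Pi$ with a density, let $P_\sigma$ be the random walk Metropolis kernel with proposal $\mathcal N(y,\sigma^2\mathbf I_d)$. Define the optimally tuned warm-start mixing time
$$t(\Pi):=\inf_{\sigma>0}\ \inf\Big\{k:\ \|\nu P_\sigma^k-\Pi\|_{TV}\le\tfrac1{20}\text{ for all probability measures }\nu\le2\Pi\Big\}.$$
We write $g_\#\Pi$ for the pushforward of $\Pi$ under $g$.

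**Proposition 5.** *Let $d\ge3$, $U\in\mathcal U(m,M)$ and $b\in\mathbb R^d$. Let $g$ be a preconditioner and put $A=H_g(x_b)$. Then, for a universal constant $C$,*
$$\frac{(d-1)\,r(A)}{20}\le\liminf_{n\to\infty}t(g_\#\Pi_{n,b})\le\limsup_{n\to\infty}t(g_\#\Pi_{n,b})\le C\,d\,\kappa(A).$$

Now set $T(U,g):=\sup_b\limsup_nt(g_\#\Pi_{n,b})$.

**Theorem 6.** *There are universal constants $c,C>0$ such that, for all $d\ge3$,*
$$c\,d\sqrt\kappa\le\sup_{U\in\mathcal U(m,M)}\ \inf_g\ T(U,g)\le C\,d\sqrt\kappa,$$
$$c\,d\kappa\le\sup_{U\in\mathcal U(m,M)}\ \inf_{g\text{ linear}}T(U,g)\le C\,d\kappa.$$
*The first upper bound is achieved by $g_*$.*

The proofs are in Appendices A.5 and A.6.

## 4 Discussion

### 4.1 Advice to practitioners

When one parametrisation must serve many data sets and the curvature varies with position, $g_*$ is a natural candidate. It needs only the gradient and the two curvature bounds. For $\kappa=100$ it matches the Hessian metric to a factor of about $3$, and for $\kappa=10^4$ to a factor of about $26$. By (1), no learned map can offer a better guarantee over the whole class.

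This advice has two limits. First, Theorem 6 counts iterations. Evaluating the pushforward density under $g_*$ requires a proximal step and a determinant, so we make no claim about running time. Second, the lower bounds in that theorem concern maps that do not depend on $b$ or $n$. If the preconditioner can be refitted for each data set, the Hessian at the mode gives $A=\mathbf I_d$ in Proposition 5, and the limiting mixing time has order $d$.

### 4.2 Extensions

We do not know the exact worst-case value of $\inf_gr_g$ over logistic regressions in a fixed dimension $d\ge3$. Our regression examples also use many observations, and it would be useful to know how the optimum depends on their number. Finally, Theorem 6 is asymptotic. A finite-sample lower bound that allows $g$ to depend on $n$ would have to handle maps that vary on the scale of the posterior itself.

## Appendix A

### A.1 Proof of Proposition 1 and Corollary 2

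The map $g_*$ is the gradient of a strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism of $\mathbb R^d$. Its Jacobian is $\nabla^2U+\sqrt{mM}\,\mathbf I_d$. Hence the eigenvalues of $H_{g_*}$ have the form $\lambda/(\lambda+\sqrt{mM})^2$ with $\lambda\in[m,M]$.

This function of $\lambda$ increases up to $\lambda=\sqrt{mM}$, where it equals $1/(4\sqrt{mM})$, and then decreases. At both endpoints it equals $(\sqrt m+\sqrt M)^{-2}$. The ratio of the two values is $\varphi(\kappa)$.

For the corollary, apply the proposition to $\tilde U(y)=U(L^{-1}y)$ and use (2). In its first case take $c=1-\epsilon$ and $C=1+\epsilon$. ∎

### A.2 Three lemmas

Let $d\ge2$. For a positive definite matrix $H$ define
$$\psi_i(H):=\big(H_{ii}^d/\det H\big)^{1/(2(d-1))}.$$

**Lemma 7.** *If $r_g(U)\le R$, then at every point*
$$\|\partial_ig\|^d\le\big(\sqrt R\,\psi_i(\nabla^2U)\big)^{d-1}|\det J_g|.\tag{4}$$
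*Consequently, for every bounded measurable set $S$,*
$$\Big\|\int_S\partial_ig\Big\|^d\le\Big(\sqrt R\int_S\psi_i(\nabla^2U)\Big)^{d-1}|g(S)|.\tag{5}$$

*Proof.* Write $H=\nabla^2U(x)$ and $A=H_g(x)$. Since $H=J_g^TAJ_g$, we have $H_{ii}\ge\lambda_d(A)\|\partial_ig\|^2$. Also
$$\lambda_d(A)^d=\frac{\det A}{r(A)^{d-1}}\ge\frac{\det H}{R^{d-1}(\det J_g)^2}.$$
Combining these gives (4). For (5), take $d$th roots in (4), apply Hölder's inequality, and use $\int_S|\det J_g|=|g(S)|$. ∎

To *normalise* a preconditioner is to translate and rescale its values so that $g(0)=0$ and $\|g(e_1)\|=1$. Let $\mathcal F_K$ be the set of normalised preconditioners with $\|J_g\|\|J_g^{-1}\|\le K$ everywhere. The matrix $H_g^{1/2}J_g(\nabla^2U)^{-1/2}$ is orthogonal, so for $U\in\mathcal U(m,M)$,
$$\|J_g\|\|J_g^{-1}\|\le\big(\kappa\,r_g(U)^{d-1}\big)^{1/2}.\tag{6}$$

The maps in $\mathcal F_K$ are quasiconformal with a common constant. We use the following classical fact (Väisälä, 1971, §§15, 19–21, 32, 33 and 37).

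> **(Q)** Every sequence in $\mathcal F_K$ has a subsequence that converges locally uniformly to a quasiconformal homeomorphism. Such a homeomorphism is differentiable, with invertible derivative, almost everywhere.

In particular $\mathcal F_K$ is uniformly bounded and equicontinuous on $[0,1]^d$.

For a box $B$ and a continuous map $f$, let $\Delta_i(f,B)$ be the integral of $f$ over the upper face of $B$ normal to $e_i$, minus its integral over the lower face. If $f$ is $C^1$ then $\Delta_i(f,B)=\int_B\partial_if$. Thus, for each dyadic cube $Q$, both $\int_Q\partial_ig$ and $|g(Q)|$ are bounded over $g\in\mathcal F_K$.

**Lemma 8.** *Let $g_k\in\mathcal F_K$ and $\theta\ge0$. Suppose that for each dyadic cube $Q$, as $k\to\infty$,*
$$\frac1d\sum_{i=1}^d\big\|\operatorname{avg}_Q\partial_ig_k\big\|^d\le(\theta+o(1))\frac{|g_k(Q)|}{|Q|}+o(1).\tag{7}$$
*Then $\theta\ge1$.*

*Proof.* Pass to a subsequence with a limit $f$ as in (Q). The sets $g_k(Q)$ lie in shrinking neighbourhoods of the compact set $f(Q)$, so $\limsup_k|g_k(Q)|\le|f(Q)|$. Hence, for all dyadic $Q$,
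$$\frac1d\sum_i\Big\|\frac{\Delta_i(f,Q)}{|Q|}\Big\|^d\le\theta\,\frac{|f(Q)|}{|Q|}.$$
Choose $x_0\in(0,1)^d$ at which $f$ has an invertible derivative $F$, and let $Q\ni x_0$ have side $\ell\to0$. On $Q$ we have $f(x)=f(x_0)+F(x-x_0)+o(\ell)$ uniformly. Therefore $\Delta_i(f,Q)/|Q|\to Fe_i$ and $\limsup|f(Q)|/|Q|\le|\det F|$. Hadamard's inequality and the AM–GM inequality now give
$$0<\frac1d\sum_i\|Fe_i\|^d\le\theta|\det F|\le\theta\prod_i\|Fe_i\|\le\frac\theta d\sum_i\|Fe_i\|^d.\qquad∎$$

We next describe layering. Let $B=\prod_j[a_j,b_j]\subset[0,1]^d$ and let $I\subset[0,1]$ be an interval. Write $B(j,I,n)$ for the set of $x\in B$ at which the fractional part of $n(x_j-a_j)/(b_j-a_j)$ lies in $I$. Its volume is $|I||B|$. For $i\ne j$,
$$\int_{B(j,I,n)}\partial_ig\ \longrightarrow\ |I|\int_B\partial_ig\quad\text{as }n\to\infty,\text{ uniformly over }g\in\mathcal F_K.\tag{8}$$
To see this, integrate in $x_i$ first. The result is the difference of the values of $g$ on two opposite faces. By equicontinuity, its oscillation over one period in $x_j$ tends to zero uniformly over $\mathcal F_K$.

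**Lemma 9.** *Let $d\ge3$, let $Q$ be a dyadic cube and let $\tau>0$. Up to null sets, $Q$ can be partitioned into finite unions of boxes $S_1,\dots,S_d$ such that $|S_i|=|Q|/d$ and*
$$\Big\|\int_{S_i}\partial_ig-\frac1d\int_Q\partial_ig\Big\|\le\tau\qquad\text{for all }i\text{ and all }g\in\mathcal F_K.$$

*Proof.* Put $Q'=Q(3,[0,\frac12),n)$ and $Q''=Q(3,[\frac12,1),n)$. By (8) we can fix $n$ so that, for all $g\in\mathcal F_K$,
$$\Big\|\int_{Q'}\partial_1g-\frac12\int_Q\partial_1g\Big\|\le\frac\tau2,\qquad\Big\|\int_{Q''}\partial_2g-\frac12\int_Q\partial_2g\Big\|\le\frac\tau2.$$
Each of $Q'$ and $Q''$ consists of $n$ boxes. We layer these boxes again, with $n'$ periods.

- Each box of $Q'$ is layered in coordinate $2$. A fraction $2/d$ of each period goes to $S_1$, and a fraction $1/d$ goes to each of $S_3,\dots,S_d$.
- Each box of $Q''$ is layered in coordinate $1$. A fraction $2/d$ goes to $S_2$, and a fraction $1/d$ goes to each of $S_3,\dots,S_d$.

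Then $|S_i|=|Q|/d$. No box contributing to $S_i$ is layered in coordinate $i$, so (8) applies in every box. As $n'\to\infty$ we obtain, uniformly over $\mathcal F_K$,
$$\int_{S_1}\partial_1g\to\frac2d\int_{Q'}\partial_1g,\qquad\int_{S_2}\partial_2g\to\frac2d\int_{Q''}\partial_2g,\qquad\int_{S_i}\partial_ig\to\frac1d\int_Q\partial_ig\quad(i\ge3).$$
Take $n'$ large. ∎

### A.3 Proof of Theorem 3

By scaling $U$ we may assume that $mM=1$, so that $M=\sqrt\kappa$. Put
$$s:=\varphi(\kappa)^{-1/2}=\frac{2\sqrt M}{M+1}.$$
Consider the 1-periodic function that equals $M$ on a fraction $1/(M+1)$ of each period and $m$ on the rest. It has mean $1$, and its square root has mean $s$. Mollify it and mix it with a small proportion of the constant $1$. This gives, for each $\zeta>0$, a smooth 1-periodic function $w$ with
$$m<w<M,\qquad\int_0^1w=1,\qquad\int_0^1\sqrt w\le s+\zeta.\tag{9}$$

*Step 1: the partitions.* Fix $K=(\kappa\,\varphi(\kappa)^{d-1})^{1/2}$. For $k\ge1$, apply Lemma 9 with $\tau=2^{-kd}/k$ in each dyadic cube of side $2^{-k}$. Let $S_i^k$ be the union of the resulting $i$th pieces. For every dyadic cube $Q$ of side at least $2^{-k}$ and every $g\in\mathcal F_K$,
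$$|Q\cap S_i^k|=\frac{|Q|}d,\qquad\Big\|\int_{Q\cap S_i^k}\partial_ig-\frac1d\int_Q\partial_ig\Big\|\le\frac1k.\tag{10}$$

*Step 2: the potential.* We construct $V_k\in C_c^\infty((0,1)^d)$ such that $H_k:=\mathbf I_d+\nabla^2V_k$ has spectrum in $[m,M]$ and
$$\operatorname{avg}_{Q\cap S_i^k}\psi_i(H_k)\le s+1/k\tag{11}$$
for all $i$ and all of the finitely many cubes $Q$ in (10).

Take $w$ from (9) with $\zeta=1/(3k)$. Since $w-1$ has mean zero, there is a smooth periodic function $a$ with $a''=w-1$. Choose smooth functions $\chi_i$ with values in $[0,1]$ and compact support in the interior of $S_i^k$. We require that $\chi_i=1$ on all but a fraction $1/(3k\sqrt M)$ of each $Q\cap S_i^k$. Set
$$V_k(x)=\varepsilon^2\sum_i\chi_i(x)\,a(x_i/\varepsilon).$$
As $\varepsilon\to0$, uniformly in $x$,
$$H_k(x)=\operatorname{diag}\big\{1+\chi_i(x)\,(w(x_i/\varepsilon)-1)\big\}_{i=1}^d+O(\varepsilon).$$
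The entries of this diagonal matrix lie in $[\min w,\max w]\subset(m,M)$. So the spectrum of $H_k$ lies in $[m,M]$ for small $\varepsilon$.

On $S_i^k$ the functions $\chi_j$ with $j\ne i$ vanish. Therefore, on that set,
$$\psi_i(H_k(x))\le\sqrt{w(x_i/\varepsilon)}+\sqrt M\,\mathbf 1\{\chi_i(x)\ne1\}+O(\varepsilon).$$
The average of the first term over a finite union of boxes tends to $\int_0^1\sqrt w$. Hence (11) holds for small $\varepsilon$.

Now define
$$U(x)=\frac{\|x\|^2}2+\sum_{k\ge1}V_k(x-ke_1).$$
The supports of the summands are disjoint and locally finite, so $U$ is smooth and belongs to $\mathcal U(m,M)$.

*Step 3: the lower bound.* Let $g$ be a preconditioner with $R:=r_g(U)\le\varphi(\kappa)$. Let $g_k$ be the normalisation of $x\mapsto g(x+ke_1)$. By (6), $g_k\in\mathcal F_K$. Fix a dyadic cube $Q$. For large $k$, (5) and (11) give
$$\Big\|\int_{Q\cap S_i^k}\partial_ig_k\Big\|^d\le\Big(\sqrt R\,(s+1/k)\frac{|Q|}d\Big)^{d-1}\big|g_k(Q\cap S_i^k)\big|.$$
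By (10), the left side equals $(|Q|/d)^d\,\|\operatorname{avg}_Q\partial_ig_k\|^d+o(1)$. The volumes on the right sum over $i$ to $|g_k(Q)|$. Summing over $i$ therefore gives (7) with $\theta=(s\sqrt R)^{d-1}$. Lemma 8 yields $R\ge s^{-2}=\varphi(\kappa)$.

The statement about $g_*$ follows from Proposition 1. ∎

### A.4 Proof of Theorem 4

Again assume $mM=1$, and keep the notation $s$. Choose $\zeta\in(0,\frac12)$ such that
$$\Big(\frac{1-2\zeta}{s+4\zeta}\Big)^2>(1-\delta)\varphi(\kappa),\tag{12}$$
and take $w$ from (9). Coordinate indices are read modulo $d$.

*Step 1: the interference pattern.* Let
$$h(u,t)=\frac1N\sum_{j=1}^Nw(u+jt).$$
Then $m<h<M$ and $h(u,0)=w(u)$. If $(u,t)$ is uniform on $[0,1]^2$, the variables $u+jt$ modulo one are uniform and pairwise independent. Hence $\iint(h-1)^2=O(1/N)$, and we can fix $N$ such that
$$\exp\Big(\frac12\iint\log h\Big)\ge1-\zeta,\qquad\sqrt M\iint|h^{-1/2}-1|\le\zeta.\tag{13}$$
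By continuity there is an $\eta\in(0,1)$, the reciprocal of an integer, such that
$$\int_0^1\sqrt{h(u,t)}\,du\le s+2\zeta\qquad\text{for }0\le t\le\eta.\tag{14}$$
Neither $N$ nor $\eta$ depends on $d$.

*Step 2: a periodic metric.* Let $\omega\ge N$ be an integer multiple of $1/\eta$. For $1\le i\le d$ and $1\le j\le N$ put $z_{ij}=e_i+(j/\omega)e_{i+1}$. Define
$$G=\frac1N\sum_{i,j}z_{ij}z_{ij}^T,\qquad H(x)=\frac1N\sum_{i,j}w(\omega z_{ij}^Tx)\,z_{ij}z_{ij}^T.$$
The field $H$ is $\mathbb Z^d$-periodic. As $\omega\to\infty$, we have $G\to\mathbf I_d$ and $H-D\to0$ uniformly, where $D(x)$ is diagonal with entries $D_i(x)=h(\omega x_i,x_{i+1})$.

Let $E_i=\{x\in[0,1]^d:x_{i+1}\le\eta\}$. We claim that for large $\omega$ and all $i$,
$$\int_0^1\sqrt{H_{ii}(te_i)}\,dt\le s+2\zeta,\qquad\int_{[0,1]^d}\sqrt{\det H}\ge(1-2\zeta)^d,\qquad\operatorname{avg}_{E_i}\psi_i(H)\le s+4\zeta.\tag{15}$$
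It suffices to prove these bounds for $D$, with $s+\zeta$, $(1-\zeta)^d$ and $s+3\zeta$ on the right.

The first holds because $D_i(te_i)=w(\omega t)$. The second follows from Jensen's inequality and (13). For the third, the AM–GM inequality gives
$$\psi_i(D)=\sqrt{D_i}\,\prod_{l\ne i}D_l^{-1/(2(d-1))}\le\sqrt{D_i}+\frac{\sqrt M}{d-1}\sum_{l\ne i}\big|D_l^{-1/2}-1\big|.$$
Let $x$ be uniform on $E_i$. By (14), the first term has mean at most $s+2\zeta$. For $l\ne i$ the pair $(\omega x_l\bmod1,\ x_{l+1})$ is uniform on $[0,1]^2$, because $\omega$ and $\omega\eta$ are integers. By (13), the second term has mean at most $\zeta$. This proves the claim.

Fix $\omega$ so that (15) holds and $\frac12\mathbf I_d\preceq G\preceq2\mathbf I_d$.

*Step 3: the potentials.* For each $k\ge1$ there is a function
$$\ell_k(t)=\frac m2t^2+\sum_lc_l\log\big(1+e^{\alpha(t-t_l)}\big),$$
with finitely many positive rational weights $c_l$, such that
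$$m\le\ell_k''\le M\ \text{ on }\mathbb R,\qquad|\ell_k''(t)-w(2^k\omega t)|\le1/k\ \text{ on }[0,2].$$
To obtain it, multiply the positive function $w(2^k\omega t)-m$ by a continuous, compactly supported cutoff with values in $[0,1]$ that equals one on $[0,2]$. The product $v$ has $\sup v<M-m$. Let $p$ be the logistic density, which is the second derivative of $\log(1+e^t)$. The convolution of $v$ with $\alpha p(\alpha\,\cdot)$ tends to $v$ uniformly on $\mathbb R$ as $\alpha\to\infty$. For fixed $\alpha$, Riemann sums approximate this convolution uniformly on $\mathbb R$, since $p$ is bounded and Lipschitz. Finally perturb the weights to make them rational.

Set $U_k(x)=N^{-1}\sum_{i,j}\ell_k(z_{ij}^Tx)$. Then $mG\preceq\nabla^2U_k\preceq MG$, so $U_k\in\mathcal U(m/2,2M)$. Moreover,
$$\sup_{x\in[0,1]^d}\|\nabla^2U_k(x)-H(2^kx)\|\le2/k.\tag{16}$$

We will take $U(y)=U_k(G^{-1/2}y)$ with $k$ large. It satisfies assertion 1, with the vectors $N^{-1/2}G^{-1/2}z_{ij}$ as the rows of $Z$. In particular $U\in\mathcal U(m,M)$. Its quadratic part is $m\|y\|^2/2$. Multiplying $U$ by a suitable integer makes the weights of all logistic terms integers. Reading these as numbers of repeated observations, with all responses zero, gives assertion 2.

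By (2) and (12), assertion 3 holds for large $k$ once we show that
$$\liminf_k\ \inf_g\kappa_g(U_k)\ge\Big(\frac{1-2\zeta}{s+2\zeta}\Big)^2,\qquad\liminf_k\ \inf_gr_g(U_k)\ge\frac{\eta^{2/(d-1)}}{(s+4\zeta)^2}.\tag{17}$$

*Step 4: the first bound in (17).* Suppose that $\kappa_{g_k}(U_k)\le R$ along a subsequence. Rescale $g_k$ so that
$$\nabla^2U_k\preceq J_{g_k}^TJ_{g_k}\preceq R\,\nabla^2U_k.$$
Fix a dyadic cube $Q$ of side $\ell$. By (15) and (16),
$$|g_k(Q)|\ge\int_Q\sqrt{\det\nabla^2U_k}\ge\big((1-2\zeta)^d-o(1)\big)|Q|.$$
Consider a segment that crosses $Q$ parallel to $e_i$ and passes through points of $2^{-k}\mathbb Z^d$. By (15) and (16), the increment of $g_k$ along it has norm at most $\ell\sqrt R\,(s+2\zeta+o(1))$. Every parallel segment crossing $Q$ lies within distance $\sqrt d\,2^{-k}$ of such a segment, and $g_k$ is $\sqrt{2RM}$-Lipschitz. Hence
$$\|\operatorname{avg}_Q\partial_ig_k\|\le\sqrt R\,(s+2\zeta)+o(1).$$
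So (7) holds, without the additive error term, for $\theta=\big(\sqrt R\,(s+2\zeta)/(1-2\zeta)\big)^d$. In that form it is unchanged by normalising $g_k$. By (6), the normalised maps lie in a common $\mathcal F_K$. Lemma 8 gives $\theta\ge1$, as required.

*Step 5: the second bound in (17).* Suppose that $r_{g_k}(U_k)\le R$ along a subsequence. Normalise the maps, so that they lie in a common $\mathcal F_K$. For a dyadic cube $Q$ of side $\ell$ and large $k$, let $S=Q(i+1,[0,\eta],2^k\ell)$. By (8), (15) and (16),
$$\int_S\partial_ig_k=\eta\int_Q\partial_ig_k+o(1),\qquad\int_S\psi_i(\nabla^2U_k)\le\eta|Q|\,(s+4\zeta+o(1)).$$
Substitute these into (5) and use $|g_k(S)|\le|g_k(Q)|$. This gives (7) with $\theta=\eta^{-1}\big(\sqrt R\,(s+4\zeta)\big)^{d-1}$. Lemma 8 again gives $\theta\ge1$. ∎

### A.5 Proof of Proposition 5

Let $X\sim\Pi_{n,b}$, and let $\pi_n$ be the density of $\sqrt n\,(g(X)-g(x_b))$. Since the step-size is optimised, $t(g_\#\Pi_{n,b})=t(\pi_n)$. Let $\pi$ be the density of $\mathcal N(0,A^{-1})$.

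Taylor expansion of $U$ and $g^{-1}$ shows that $\pi_n\to\pi$ pointwise. Here the normalising constants converge by dominated convergence, because $U$ is strongly convex. By Scheffé's lemma, $\delta_n:=\int|\pi_n-\pi|\to0$. Rotate coordinates so that $A=\operatorname{diag}\{\lambda_1,\dots,\lambda_d\}$ with $\lambda_1\ge\dots\ge\lambda_d$.

*Lower bound.* Let $f(y)=\sin(\sqrt{\lambda_d}\,y_d)$, so that $\operatorname{Var}_\pi f=(1-e^{-2})/2>0.43$. With $\xi\sim\mathcal N(0,\mathbf I_d)$, the Dirichlet form of $P_\sigma$ for a target density $p$ is
$$\mathcal E_p(f)=\frac12\,\mathbb E\int\big(f(y+\sigma\xi)-f(y)\big)^2\min\{p(y),p(y+\sigma\xi)\}\,dy.$$
Thus $\mathcal E_{\pi_n}(f)\le\mathcal E_\pi(f)+4\delta_n$ for every $\sigma$.

Bounding the minimum by the geometric mean gives $\int\min\{\pi(y),\pi(y+\sigma\xi)\}\,dy\le e^{-\sigma^2\xi^TA\xi/8}$. Therefore
$$\mathcal E_\pi(f)\le\frac{\lambda_d\sigma^2}2\prod_{i<d}\Big(1+\frac{\sigma^2\lambda_i}4\Big)^{-1/2}\le\frac{\lambda_d\sigma^2}2\Big(1+\frac{\sigma^2\lambda_d\,r(A)}4\Big)^{-(d-1)/2}\le\frac4{(d-1)\,r(A)}.$$
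The second step uses convexity of $u\mapsto\log(1+e^u)$. The third uses Bernoulli's inequality and $d\ge3$.

Put $\bar f=f-\pi_n(f)$ and $\nu=(1+\bar f/2)\pi_n$. This is a probability measure with $\nu\le2\pi_n$. By reversibility and the inequality $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$,
$$2\|\nu P_\sigma^k-\pi_n\|_{TV}\ge\nu P_\sigma^k(\bar f)=\tfrac12\langle\bar f,P_\sigma^k\bar f\rangle_{\pi_n}\ge\tfrac12\big(\operatorname{Var}_{\pi_n}f-k\,\mathcal E_{\pi_n}(f)\big).$$
For large $n$ we have $\operatorname{Var}_{\pi_n}f\ge0.4$. A distance of at most $1/20$ then forces $k\,\mathcal E_{\pi_n}(f)\ge1/5$. Our bound on $\mathcal E_{\pi_n}(f)$ is uniform in $\sigma$, so the lower bound follows.

*Upper bound.* Take $\sigma^2=1/(d\lambda_1)$, and let $P_n$ and $P$ be the kernels for $\pi_n$ and $\pi$. We use Theorem 1 of Andrieu et al. (2024): for an $m'$-strongly convex, $M'$-smooth potential and $\sigma^2=1/(dM')$, the spectral gap is at least $c_0m'/(dM')$, where $c_0>0$ is universal. So $P$ has gap $\gamma\ge c_0/(d\,\kappa(A))$.

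The operator $P$ is positive, because both the Gaussian proposal density and $\min\{\pi(y),\pi(y')\}$ are positive semidefinite kernels. Hence $\|\nu'P^k-\pi\|_{TV}\le(1-\gamma)^k$ for every probability measure $\nu'\le3\pi$.

The acceptance probabilities of $P_n$ converge pointwise to those of $P$. Together with $\delta_n\to0$, dominated convergence gives
$$\beta_n:=\int\pi_n(y)\,\|P_n(y,\cdot)-P(y,\cdot)\|_{TV}\,dy\to0.$$
Let $\nu=u\pi_n$ be a probability measure with $0\le u\le2$. Every $\nu P_n^j$ is at most $2\pi_n$, so telescoping gives $\|\nu P_n^k-\nu P^k\|_{TV}\le2k\beta_n$. The measure $\nu'=u\pi/\pi(u)$ is within $O(\delta_n)$ of $\nu$, and $\nu'\le3\pi$ for large $n$. With $k=\lceil4/\gamma\rceil$ we obtain, uniformly in $\nu$,
$$\|\nu P_n^k-\pi_n\|_{TV}\le e^{-4}+2k\beta_n+O(\delta_n).$$
This is below $1/20$ for large $n$. ∎

### A.6 Proof of Theorem 6

Every point $x$ is the mode $x_b$ for $b=\nabla U(x)$. Proposition 5 therefore gives
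$$\frac{d-1}{20}\,r_g(U)\le T(U,g)\le C\,d\,\kappa_g(U).$$
The bounds for general preconditioners follow from Proposition 1 and Theorem 3. The upper bound for linear preconditioners follows by taking the identity.

For the remaining bound we use the $d$-dimensional version of the example in Proposition 1 of Hird and Livingstone (2023),
$$U(x)=\sum_{i=1}^d\Big(\frac{M+m}4x_i^2-\frac{M-m}2\cos x_i\Big).$$
Its Hessian ranges over all diagonal matrices with entries in $[m,M]$. Given $g(x)=Lx$, Hadamard's inequality provides an index $i$ with $\|Le_i\|^d\ge|\det L|$. Choose a point where the $i$th diagonal entry of the Hessian is $m$ and the others are $M$. There $\psi_i=\kappa^{-1/2}$, and (4) gives $r_g(U)\ge\kappa$. ∎
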